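\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\thmax}{\theta_{\max}}
\newcommand{\thmin}{\theta_{\min}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\tmu}{\widetilde{\mu}}
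\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Idle Layers: A One-Estimate Convergence Proof for Ada-LISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ada-LISTA is an unfolded sparse coding network that takes the dictionary as part of its input. Aberdam, Golts and Elad showed that one weight matrix gives linear convergence for every dictionary whose effective Gram matrix is near the identity. Their proof needs separate estimates for the initial error, the support, and the later errors. This note obtains the same guarantee, with the same constants, from a single estimate. We prepend layers that output zero, which makes the base of the induction trivial. One bound on the input of the threshold then controls both the support and the error. We also show that a sign condition, used but not stated in the original work, is necessary.
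\end{abstract}

\section{Introduction}

In sparse coding one observes
\[
    \vy = \mD\vx^* + \ve ,
\]
where $\mD\in\R^{n\times m}$ is a known dictionary and $\ve$ is noise, and one seeks the vector $\vx^*$, which has only $s$ nonzero entries. ISTA \citep{ista} approaches this problem by alternating a gradient step with the entrywise soft threshold
\[
    \gS_\theta(t) = \sign(t)\max(|t|-\theta,0).
\]
LISTA \citep{lista} treats a few such steps as the layers of a network and learns their matrices, which ties the solver to one dictionary. Ada-LISTA \citep{ada} removes this tie by feeding $\mD$ to the network along with $\vy$.

The main theorem of \citet[Theorem~2]{ada} identifies dictionaries that a fixed network can handle. For these, and for geometrically decreasing thresholds, no iterate leaves the support of $\vx^*$, and the error is at most twice the current threshold until the noise level is reached. The first threshold is only required to dominate a quantity computed from the data. Nothing is assumed about the size of $\vx^*$, so the original proof has to bound $\vx^*$ before its induction can begin. It then analyzes the support and the error in turn.

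\paragraph{Main Contributions:}
We shorten this argument to one estimate.
\begin{itemize}
    \item We remove the preliminary bound on $\vx^*$ by running the threshold schedule backwards in time.
    \item We treat all coordinates together, so the support, the error and the inexact diagonal need no separate calculations. The whole proof is Appendix~\ref{ap:main}, and it relies on no lemma or outside result.
    \item We make explicit that the denominator of the noise level must be positive, show that the statement is false otherwise, and find the exact condition in the noiseless case.
\end{itemize}
Section~\ref{sec:related} compares the proof with earlier ones and credits the ingredients taken from them.

\section{Proposed Method}

The theorems of \citet{ada} concern the following network.

\begin{definition}[Ada-LISTA -- One Weight Matrix]
\label{def:net}
Given $\mW\in\R^{n\times n}$, put $\mA\triangleq\mW\mD$ and $\mG\triangleq\mA^T\mD$. Starting from $\vx_0=\zero$, layer $k=1,2,\dots$ computes
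\begin{equation}\label{eq:layer}
    \vz_k = \vx_{k-1}+\mA^T(\vy-\mD\vx_{k-1}),
    \qquad
    \vx_k=\gS_{\theta_k}(\vz_k).
\end{equation}
\end{definition}

Call a layer \emph{idle} if its input is $\zero$ and its threshold is at least $\ninf{\mA^T\vy}$. Its output is $\zero$ as well, so idle layers can be placed in front of the network without changing any iterate. If $\theta_0\ge\ninf{\mA^T\vy}$, continuing a geometric schedule to $k=0,-1,-2,\dots$ produces such layers, with arbitrarily large thresholds. We may therefore begin the induction at a layer where the error bound is obvious.

For the inductive step we bound $\vz_k-\vx^*$. Once this is at most $\theta_k$ in every entry, both claims about $\vx_k$ follow from the definition of the soft threshold.

\section{Ada-LISTA: Theoretical Study}

We keep the numbering of \citet{ada}. Their first theorem concerns a weight matrix matched to the dictionary.

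\begin{theorem}[Fixed Model]
\label{th:fixed}
Let $\vy=\mD\vx^*+\ve$ and $s=\|\vx^*\|_0$. Suppose that $\mG$ has unit diagonal, and put $\tmu\triangleq\max_{i\ne j}|G_{ij}|$. Let $\theta_k=\thmax\gamma^{-k}$, where $\gamma>1$, $2\gamma\tmu s<1$ and $\thmax\ge\ninf{\mA^T\vy}$. Then every $K\ge0$ with $\theta_K>\ninf{\mA^T\ve}/(1-2\gamma\tmu s)$ satisfies
\[
    \Supp(\vx_K)\subseteq\Supp(\vx^*),
    \qquad
    \ninf{\vx_K-\vx^*}\le2\,\thmax\,\gamma^{-K}.
\]
\end{theorem}

When $\mW$ stays fixed and the dictionary changes, the diagonal of $\mG$ drifts away from $1$. The main theorem allows for this. Both theorems are proved at once in Appendix~\ref{ap:main}.

\begin{theorem}[Varying Models]
\label{th:main}
Fix $\mW$. Let $\vy=\mD\vx^*+\ve$ and $s=\|\vx^*\|_0$, and assume:
\begin{enumerate}
    \item $|G_{ii}-1|\le\epsilon_d$ for all $i$;
    \item $|G_{ij}|\le\bmu$ for all $i\ne j$;
    \item $\gamma>1$ and $2\gamma(\epsilon_d+\bmu s)<1$;
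    \item $\theta_k=\thmax\gamma^{-k}$, with $\thmax\ge\ninf{\mA^T\vy}$.
\end{enumerate}
Then every $K\ge0$ with
\begin{equation}\label{eq:floor}
    \theta_K>\thmin\triangleq\frac{\ninf{\mA^T\ve}}{1-2\gamma\epsilon_d-2\gamma\bmu s}
\end{equation}
satisfies
\begin{equation}\label{eq:claim}
    \Supp(\vx_K)\subseteq\Supp(\vx^*),
    \qquad
    \ninf{\vx_K-\vx^*}\le2\,\thmax\,\gamma^{-K}.
\end{equation}
\end{theorem}

In place of Condition~3, the original statement lists $s<1/(2\bmu)$ and $1<\gamma<(2\bmu s)^{-1}$. Condition~3 adds only that the denominator in Equation~\ref{eq:floor} is positive. The original proof assumes this too, when it multiplies through by that denominator. Part~(a) below shows that the assumption excludes no parameter values for which the statement is true. Without noise, $\thmin=0$ whatever the sign, and part~(b) settles that case over the whole original range. The proposition is proved in Appendix~\ref{ap:sign} and is not used for Theorem~\ref{th:main}.

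\begin{proposition}[The Sign Condition]
\label{pr:sign}
Fix $s\ge1$, $\epsilon_d,\bmu\ge0$ and $\gamma>1$ with $2\gamma\bmu s<1$. Consider all instances that satisfy Conditions 1, 2 and 4 with $\thmax>0$.
\begin{enumerate}
    \item[(a)] If the denominator in Equation~\ref{eq:floor} is negative, then some instance satisfies Equation~\ref{eq:floor} and violates Equation~\ref{eq:claim} for every $K\ge0$.
    \item[(b)] Equation~\ref{eq:claim} holds for all $K\ge0$ and all instances with $\ve=\zero$ if and only if $2\gamma(\epsilon_d+(s-1)\bmu)\le1$.
\end{enumerate}
\end{proposition}

For completeness, we check the two kinds of model variation to which \citet{ada} apply their theorem. Suppose that $\mD$ satisfies Conditions 1 and 2, and keep $\mW$ unchanged. Appendices~\ref{ap:perm} and~\ref{ap:noisy} show the following.
\begin{enumerate}
    \item \textbf{Permuted dictionaries} -- For every permutation matrix $\mP$, the dictionary $\mD\mP$ satisfies both conditions with the same constants.
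    \item \textbf{Noisy dictionaries} -- Let the columns of $\mD$ have Euclidean norm at most $\kappa$, let $\mE$ have independent $\mathcal{N}(0,\sigma^2/n)$ entries, and let $\tau>0$. With probability at least $1-m^2v/\tau^2$, the dictionary $\mD+\mE$ satisfies both conditions with constants $\epsilon_d+\sigma^2|\tr\mW|/n+\tau$ and $\bmu+\tau$. Here $v\triangleq\|\mW\|_2^2\,(2\kappa\sigma+\sqrt2\,\sigma^2)^2/n$.\footnote{This probability differs from the value $1-p_1p_2$ in the auxiliary Theorem~3 of \citet{ada}, which we do not claim. There $p_1$ and $p_2$ are bounds for two bad events. Both events must be avoided, so such bounds give only $1-p_1-p_2$.}
\end{enumerate}

\section{Related Work}
\label{sec:related}

The closest earlier argument, and the shortest that we know, is due to \citet{jiao}. They treat $\mW=\mI$ with normalized atoms, and their inductive step has one calculation off the support and another on it. Their theorem assumes that the first threshold is large enough for the error bound to hold at the start, although their experiments use $\ninf{\mD^T\vy}$. \citet{zarka} adapt that proof to an auxiliary matrix and positive codes, under the computable hypothesis on $\thmax$ used here. \citet{ada} follow them. They make three estimates for Theorem~\ref{th:fixed}, and redo the first and the third for Theorem~\ref{th:main}. Table~\ref{tbl:compare} summarizes the differences.

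\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Proof & Initial error bound & Inductive step & Inexact diagonal\\
\midrule
\citet{jiao} & assumed & two estimates & not covered\\
\citet{ada} & separate estimate & two estimates & two estimates redone\\
This note & follows from the step & one estimate & included in the step\\
\bottomrule
\end{tabular}
\caption{Proofs of support inclusion and an $\ell_\infty$ error bound for geometric thresholds.}
\label{tbl:compare}
\end{table}

A second line of work starts with \citet{chen} and \citet{alista}; see \citet{melnyk} for a recent exposition. These analyses also prove support inclusion and error decay separately, and they set the thresholds from the worst error over a bounded class of signals. \citet{vlista} use the same two stages for varying sensing matrices, with a threshold condition that involves the unknown error.

Several of our ingredients are known. The induction hypothesis is that of \citet{zarka} and \citet{ada}, and goes back to \citet{jiao}. The behavior of soft thresholding under a perturbation no larger than the threshold is the basis of \citet{donoho}. Uniform bounds on $\vz_k-\vx^*$ appear in \citet{maleki}, for a different threshold rule. That $\zero$ is stationary for large thresholds is the usual starting point of homotopy methods \citep{xiao}. Our contribution is to use this last fact to eliminate the initial estimate, a step we have not seen elsewhere, and to arrange the remainder as one inequality.

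\section{Conclusions}

The convergence guarantee for Ada-LISTA follows from one bound on the input of the threshold, applied at every layer of a network that has been extended backwards. The inequality $\ninf{\vx^*}\le2\thmax$, which the original proof derives first, is now just the case $K=0$ of the conclusion. Idle layers may be useful for other continuation schemes whose starting point is stationary at large thresholds.

\begin{thebibliography}{99}

\bibitem[Aberdam et~al.(2020)]{ada}
A.~Aberdam, A.~Golts, and M.~Elad.
Ada-LISTA: Learned solvers adaptive to varying models.
arXiv:2001.08456, 2020. Journal version: \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 44(12):9222--9235, 2022. Our numbering and comments refer to the arXiv version.

\bibitem[Chen et~al.(2018)]{chen}
X.~Chen, J.~Liu, Z.~Wang, and W.~Yin.
Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds.
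In \emph{NeurIPS}, 2018. arXiv:1808.10038.

\bibitem[Daubechies et~al.(2004)]{ista}
I.~Daubechies, M.~Defrise, and C.~De~Mol.
An iterative thresholding algorithm for linear inverse problems with a sparsity constraint.
\emph{Comm. Pure Appl. Math.}, 57(11):1413--1457, 2004.

\bibitem[Donoho(1995)]{donoho}
D.~L. Donoho.
De-noising by soft-thresholding.
\emph{IEEE Trans. Inform. Theory}, 41(3):613--627, 1995.

\bibitem[Gregor and LeCun(2010)]{lista}
K.~Gregor and Y.~LeCun.
Learning fast approximations of sparse coding.
In \emph{ICML}, 2010.

\bibitem[Jiao et~al.(2017)]{jiao}
Y.~Jiao, B.~Jin, and X.~Lu.
Iterative soft/hard thresholding with homotopy continuation for sparse recovery.
\emph{IEEE Signal Process. Lett.}, 2017. arXiv:1704.03121.

\bibitem[Liu et~al.(2019)]{alista}
J.~Liu, X.~Chen, Z.~Wang, and W.~Yin.
ALISTA: Analytic weights are as good as learned weights in LISTA.
In \emph{ICLR}, 2019.

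\bibitem[Maleki(2009)]{maleki}
A.~Maleki.
Coherence analysis of iterative thresholding algorithms.
arXiv:0904.1193, 2009.

\bibitem[Massoli et~al.(2024)]{vlista}
F.~V. Massoli, C.~Louizos, and A.~Behboodi.
Variational learning ISTA.
arXiv:2407.06646, 2024.

\bibitem[Melnyk and Neumayer(2026)]{melnyk}
O.~Melnyk and S.~Neumayer.
Data-driven regularization for inverse problems.
arXiv:2610.40048, 2026.

\bibitem[Xiao and Zhang(2013)]{xiao}
L.~Xiao and T.~Zhang.
A proximal-gradient homotopy method for the sparse least-squares problem.
\emph{SIAM J. Optim.}, 23(2):1062--1091, 2013.

\bibitem[Zarka et~al.(2020)]{zarka}
J.~Zarka, L.~Thiry, T.~Angles, and S.~Mallat.
Deep network classification by scattering and homotopy dictionary learning.
In \emph{ICLR}, 2020. arXiv:1910.03561.

\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{th:fixed} and \ref{th:main}}
\label{ap:main}

Theorem~\ref{th:fixed} is the case $\epsilon_d=0$, $\bmu=\tmu$ of Theorem~\ref{th:main}, so we prove the latter.

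\begin{proof}
Write $S=\Supp(\vx^*)$ and $\rho=\epsilon_d+\bmu s$. For $k<0$, set $\vx_k=\zero$ and $\theta_k=\thmax\gamma^{-k}$. Then Equation~\ref{eq:layer} holds for every integer $k$, because for $k\le0$ it gives $\vz_k=\mA^T\vy$, and $\ninf{\mA^T\vy}\le\theta_k$.

\paragraph{Induction hypothesis:}
$\Supp(\vx_k)\subseteq S$ and $\ninf{\vx_k-\vx^*}\le2\theta_k$.

\paragraph{Base case:}
This holds for all sufficiently negative $k$, since $\vx_k=\zero$ and $\theta_k\to\infty$ (Equation~\ref{eq:floor} gives $\thmax>0$).

\paragraph{Inductive step:}
Assume the hypothesis at $k-1$, where $k\le K$. In each row of $\mI-\mG$, the entries in the columns $S$ have absolute sum at most $\rho$. Hence
\begin{equation}\label{eq:key}
    \ninf{\vz_k-\vx^*}
    =\ninf{(\mI-\mG)(\vx_{k-1}-\vx^*)+\mA^T\ve}
    \le2\gamma\rho\,\theta_k+(1-2\gamma\rho)\,\thmin
    \le\theta_k .
\end{equation}
So the entries of $\vz_k$ outside $S$ are thresholded to zero. Since thresholding moves each entry by at most $\theta_k$, we also have $\ninf{\vx_k-\vx^*}\le2\theta_k$. The hypothesis at $k=K$ is Equation~\ref{eq:claim}.
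\end{proof}

\section{Proof of Proposition \ref{pr:sign}}
\label{ap:sign}

\begin{proof}
Let $\one\in\R^s$ be the all-ones vector. Both examples below have $n=m=s$.

(a) Take $\mD=\mW=\mI$, $\vx^*=3\cdot\one$, $\ve=-\vx^*$ and $\thmax=1$. Then $\vy=\zero$ and $\thmin<0$, so Conditions 1, 2, 4 and Equation~\ref{eq:floor} hold. Every iterate is $\zero$, and its error is $3>2\theta_K$.

(b) Put $a=\epsilon_d+(s-1)\bmu$, and suppose first that $2\gamma a\le1$. The row sums in Appendix~\ref{ap:main} are at most $a$ for rows in $S$, and at most $\bmu s$ for the others. As $\ve=\zero$, Equation~\ref{eq:key} can be replaced by $\ninf{\vz_k-\vx^*}\le2\gamma\max(a,\bmu s)\,\theta_k\le\theta_k$. The rest of that proof is unchanged.

Now suppose that $2\gamma a>1$. Let $\mB$ have diagonal entries $\epsilon_d$ and off-diagonal entries $\bmu$. Take $\mD=\mI$, $\mW=\mI-\mB$, $\vx^*=\one$, $\ve=\zero$ and $\thmax=1+a$. Since $\mB\one=a\one$, Conditions 1, 2 and 4 hold, and $\vx_k=(1-d_k)\one$ with
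\[
    d_0=1,\qquad d_k=1-\gS_{\theta_k}(1-a\,d_{k-1}).
\]
By induction $d_k\ge0$. If $d_k\le2\theta_k$ for all $k$, then $1-a\,d_{k-1}>\theta_k$ for large $k$, and so $d_k=a\,d_{k-1}+\theta_k$. The number $L=\limsup_k d_k/\theta_k\in[0,2]$ then satisfies $L=\gamma aL+1$. Thus $L>0$ and $L>L/2+1$, which contradicts $L\le2$.
\end{proof}

\section{Proof for Permuted Dictionaries}
\label{ap:perm}

Replacing $\mD$ by $\mD\mP$ replaces $\mG$ by $\mP^T\mG\mP$. This permutes the diagonal entries among themselves, and likewise the off-diagonal entries. \qed

\section{Proof for Noisy Dictionaries}
\label{ap:noisy}

Let $\vd_i$ and $\vu_i$ be the columns of $\mD$ and $\mE$. Replacing $\mD$ by $\mD+\mE$ changes $G_{ij}$ by
\[
    \Delta_{ij}=\vd_i^T\mW^T\vu_j+\vu_i^T\mW^T\vd_j+\vu_i^T\mW^T\vu_j .
\]
The first two terms are centered, and each has standard deviation at most $\kappa\sigma\|\mW\|_2/\sqrt n$. For $i\ne j$, the third term is centered with variance $\sigma^4\|\mW\|_F^2/n^2$. For $i=j$, diagonalizing $\mW_{\mathrm{sym}}=(\mW+\mW^T)/2$ shows that it has mean $\sigma^2\tr\mW/n$ and variance $2\sigma^4\|\mW_{\mathrm{sym}}\|_F^2/n^2$. Both variances are at most $2\sigma^4\|\mW\|_2^2/n$.

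Standard deviations are subadditive, so $\Delta_{ij}$ has variance at most $v$. By Chebyshev's inequality and a union bound, all $m^2$ variables $\Delta_{ij}$ lie within $\tau$ of their means with probability at least $1-m^2v/\tau^2$. On this event Conditions 1 and 2 hold with the stated constants. \qed

\end{document}
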